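\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\defn}[1]{\emph{\textbf{#1}}}
\newcommand{\pL}{\mathsf{L}}
\newcommand{\pR}{\mathsf{R}}
\newcommand{\src}{\operatorname{src}}
\newcommand{\tg}{\operatorname{tag}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\Shadow}{\texttt{Shadow}}

\title{ReFi: Randomized Race Detection for Fork-Join Parallelism\\
with Two Runs and One Bit per Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic race detectors for fork-join programs remember, for every memory
location, which tasks accessed it, and they consult an order maintenance
structure to compare those tasks with the current one. Much work has gone into
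making the comparison fast. The memory cost has stayed at one or more words per
location in the worst case.

In this paper, we show that a detector which may run the program twice needs
one bit per location and no order maintenance. Our algorithm, \defn{ReFi},
applies to nested fork-join programs without locks, on a fixed input. It makes
two serial runs with constant overhead per instruction. It uses $b\ge1$ bits per
location and $O(F)$ further words, where $F$ is the nesting depth. It raises no
false alarms, and it misses a racy program with probability at most
$2^{-b}+2^{-\omega}$, where $\omega\ge b$ is the word size. For work $W$ and span
$S$, a version for a $P$-processor PRAM takes $O(W/P+S\log P)$ expected time
when $W\ge P^{1+\varepsilon}$, with $O(P^{1+\varepsilon}+PS\log P)$ further words.
We also prove lower bounds for black-box detectors with error $1/10$ and a
constant number of runs, when $F$ and $P$ are small relative to the memory.
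Every such detector needs $\Omega(1)$ bits per location. With only one run it
needs $\Omega(\log F)$. If it achieves speedup $P$, it needs $\Omega(\log P)$ on
some programs of very large span.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A fork-join program has a \emph{determinacy race} if two logically parallel
instructions access the same location and one of them writes it. A program
without races behaves identically under every schedule, while a racy one can
pass many tests before it fails. Dynamic race detectors decide which case holds
for a given input by observing the program as it
runs~\cite{NR86,MC91,FL97,BFGL04,RZSVY12,UAFL16}.

These detectors share a design. A \emph{shadow memory} names one or more earlier
accessors of each location, and an \emph{order maintenance} structure reports
whether an earlier accessor is parallel with the current instruction. The second
component is now very fast. It takes constant amortized time
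serially~\cite{BFGL04}, and it is asymptotically optimal in parallel with a
tailored scheduler~\cite{UAFL16}. The DePa structure of Westrick, Wang, and
Acar~\cite{WWA22} reduces it to a few word operations when nesting is shallow.
The first component has seen no comparable progress. Every constant-overhead
detector for nested fork-join programs that we know of stores, in the worst
case, at least one pointer or label per location. A program that fills most of
a machine's memory therefore cannot be checked on that machine. One can check a
fraction of the locations in each of many runs, but reaching one bit per
location this way multiplies the time by the length of a label.

We show that this cost can be avoided. Our starting point is a side remark
in~\cite{WWA22}: DePa's labels do not depend on the schedule, so they could seed
a parallel random number generator. We use the labels only in that way, and
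never test two of them for precedence. Each write leaves at its location a
$b$-bit random \emph{tag} derived from its label. Each access folds the tag that
it finds into a fingerprint. We run the program once with left children first
and once with right children first, and then compare the two fingerprints. We
call the algorithm \defn{ReFi}, for ``\textbf{re}verse and
\textbf{fi}ngerprint''.

ReFi never accuses a race-free program. It misses a racy program with
probability about $2^{-b}$, however long the program runs and even if the
program has a single race that changes no value in either run. One bit per
location thus gives detection probability about $1/2$, and one byte gives more
than $99\%$. Reads never modify the shadow memory. If the span is polynomial in
the memory size, a constant number of further runs identifies two racing
instructions.

The two orders are serial, but the runs need not be. We give two parallel
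versions. The first works with an unmodified scheduler and suits programs with
shallow nesting. The second handles any nesting depth with linear speedup, given
enough parallelism. It executes instructions ahead of the serial order and holds
their accesses in a buffer whose size grows with the span and the number of
processors.

Finally, we prove lower bounds for detectors that treat the program as a black
box, even if they control the schedule. They show that ReFi's shadow memory is
optimal up to a constant factor and that the second run is essential. With a
single run, deeply nested programs on $V$ locations require $\Omega(\log V)$ bits
per location, which explains the cost of the traditional design. They also show
that a parallel detector with $O(1)$ bits per location cannot do without
additional space that grows with the span.

ReFi's guarantee is weaker than the traditional one in three ways. The input
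must be available twice. ReFi finds one race, whereas traditional detectors
report every racy location of the observed execution. And it saves space
asymptotically only when the tolerated miss probability is larger than inverse
polynomial.

To summarize, let $V$ be the number of locations, $W$ the work, $S$ the span,
$F$ the nesting depth, and $\omega$ the word size. For nested fork-join programs
without locks, we contribute the following.
\begin{itemize}
\item A serial detector with two runs, $O(W)$ time, $bV$ bits plus $O(F)$ words
of space, and one-sided error $2^{-b}+2^{-\omega}$, for any $1\le b\le\omega$,
together with a method for locating a race (Section~\ref{sec:refi}).

\item Two parallel versions with the same error. One of them runs on a priority
CRCW PRAM in $O(W/P+S\log P)$ expected time, using $bV$ bits plus
$O(P^{1+\varepsilon}+PS\log P)$ words, provided that $W\ge P^{1+\varepsilon}$
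(Section~\ref{sec:sched}).

\item Lower bounds for black-box detectors with error $1/10$ and $O(1)$ runs.
They need $\Omega(V)$ bits in general, and $\Omega(V\log F)$ bits with one run if
$F\le\sqrt V$. If they always finish within $W/P+\gamma S$ parallel steps, where
$P\gamma\le\sqrt V$, they need $\Omega(V\log P)$ bits on some programs of span
polynomial in $V$ (Section~\ref{sec:lower}).
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Fork-join.}
A \defn{program} includes its input. It operates on $V$ shared one-word
\defn{locations} with given initial contents. Each \defn{task} has $O(1)$ private
registers, which determine its next instruction. An instruction is a local
step, a read, a write, a \defn{fork}, or an \defn{end}. A fork suspends the task
and creates a left and a right child, whose registers are functions of the
parent's. When both children have ended, the parent resumes, with registers that
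are a function of its own and theirs. There is initially one task. Tasks have no
other way to synchronize, and the schedule is the only source of
nondeterminism. In particular, a memory allocator counts as part of the program.
An \defn{execution} is a complete, sequentially consistent interleaving of the
tasks.

\paragraph{Dags.}
The \defn{dag} of an execution has one vertex per executed instruction. A fork
has edges to the first vertices of its children. The ends of the children have
edges to the parent's next vertex, the \defn{join vertex} of the fork. Every
local step or access has an edge to the next vertex of its task. We write
$u\prec v$, and say that $u$ \defn{precedes} $v$, if there is a nonempty path from
$u$ to $v$.

For a fork $c$, let $L(c)$ be the set of vertices of its left child and that
child's descendants, and define $R(c)$ likewise. Paths enter $L(c)\cup R(c)$ only
through $c$, and leave it only through the join vertex of $c$. Two distinct
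vertices are \defn{parallel} if neither precedes the other. This happens exactly
when some fork $c$ \defn{separates} them, meaning that one lies in $L(c)$ and the
other in $R(c)$. The \defn{level} of a vertex is the number of proper ancestors
of its task. The \defn{English order} is the linear extension of $\prec$ that
puts $L(c)$ before $R(c)$ for every $c$. The \defn{Hebrew order} puts $R(c)$
first~\cite{NR86}.

\paragraph{Costs.}
We let $W$, $S$, and $F$ bound, over all executions, the number of vertices, the
number of vertices on a path, and the level. The word size satisfies
$\omega\ge8$ and $V,W<2^\omega$. A \defn{run} executes the program from its
initial state. We do not charge for loading the input or for obtaining zeroed
memory. Space bounds exclude the program's own $V$ words. Logarithms are binary.

\paragraph{Races.}
A \defn{race on $x$} is a pair of parallel accesses to location $x$, at least one
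of which is a write. The following fact is standard~\cite{FL97}.

\begin{lemma}
\label{lem:determinacy}
If some execution $X$ has no race, then every execution has the same dag as $X$,
with the same instructions and values.
\end{lemma}
\begin{proof}
Follow another execution $Y$, and suppose that it has agreed with $X$ so far. Its
next vertex $v$ is determined by the vertices that precede it, so $v$ occurs in
$X$ with the same instruction. Suppose that $v$ reads $x$. The writes to $x$ that
$Y$ has executed are vertices of $X$, so they are comparable with $v$ and with
each other. They are therefore exactly the writes to $x$ that precede $v$. In
both executions $v$ returns the value of the $\prec$-greatest of them, or the
initial value if there is none.
\end{proof}

Hence either every execution has a race or none does. We call the program
\defn{racy} or \defn{race-free} accordingly. Different executions of a racy
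program may have entirely different dags.

\section{ReFi Algorithm}
\label{sec:refi}

We first show that a program is race-free exactly when two sets, one from each
run, are equal. We then test this equality in small space.

\subsection{Labels, Events, and Sources}

Following DePa~\cite{WWA22}, the \defn{label} of a vertex is a pair
$(\varphi,d)$. The \defn{fork-path} $\varphi\in\{\pL,\pR\}^*$ leads from the root
task to the task of the vertex. The \defn{depth} $d$ is the number of edges on a
longest dag path to the vertex. No fork separates two vertices with the same
fork-path, so such vertices are comparable and have different depths. Labels are
therefore unique within an execution. We identify vertices of different
executions when they have the same label.

The \defn{event} of an access is the tuple $(\varphi,d,k,x,y)$. Here
$(\varphi,d)$ is its label, $k\in\{0,1\}$ says whether it is a write, $x$ is its
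location, and $y$ is the value read or written.

\begin{lemma}
\label{lem:agree}
Suppose that two executions have the same events at all depths less than $d$.
Then they have the same vertices at all depths at most $d$, with the same
incoming edges, instructions, locations, and values written. In particular,
executions with the same events have the same dag.
\end{lemma}
\begin{proof}
We induct on $d$, and show also that these vertices start with the same
registers. For $d=0$ there is only the initial vertex. Suppose that the claim
holds for $d$ and that the events at depth $d$ also agree. Then every vertex of
depth at most $d$ finishes with the same registers in both executions. The
existence, label, edges, and registers of a vertex of depth $d+1$ are determined
by the vertices that precede it, all of which have depth at most $d$.
\end{proof}

In ReFi, every access \defn{looks} at the shadow of its location, and every write
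then \defn{stamps} it. A \defn{shadow order} for an execution is a total order of
these operations with two properties. The look of a write comes before its
stamp, and the operations of $u$ come before those of $v$ whenever $u\prec v$.
Every linear extension of the dag gives a shadow order. It need not be the order
in which the program's accesses actually happened.

\begin{definition}[Source]
Let $\sigma$ be a shadow order and let $v$ be an access to $x$. The \defn{source}
$\src_\sigma(v)$ is the label of the write that made the last stamp on $x$ before
the look of $v$. If there is no such stamp, the source is $\bot$.
\end{definition}

\subsection{Identifying Races}

At a location without races, sources do not depend on the shadow order.

\begin{lemma}
\label{lem:quiet}
Suppose that an execution has no race on $x$, and let $v$ access $x$. For every
shadow order, the source of $v$ is the $\prec$-greatest write to $x$ that precedes
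$v$, or $\bot$ if there is none. If $v$ is a read, it returns the value of that
write, or the initial value, respectively.
\end{lemma}
\begin{proof}
The writes to $x$ form a chain together with $v$. Both the shadow order and the
execution respect this chain.
\end{proof}

Conversely, at a location with a race, reversing one particular fork changes a
source, whatever happens at the other forks.

\begin{definition}[Critical Fork]
A fork is \defn{critical} for $x$ if it has minimum level among the forks that
separate a race on $x$. Two shadow orders \defn{reverse} a fork $c$ if one puts
all operations of $L(c)$ before all those of $R(c)$, and the other does the
opposite.
\end{definition}

\begin{lemma}
\label{lem:reverse}
Let $\sigma$ and $\tau$ be shadow orders for the same dag and events. If they
reverse a fork $c$ that is critical for $x$, then
$\src_\sigma(v)\ne\src_\tau(v)$ for some access $v$ to $x$.
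\end{lemma}
\begin{proof}
By symmetry, assume that $L(c)$ contains a write $u$ to $x$, that $R(c)$ contains
an access to $x$, and that $\sigma$ puts $L(c)$ first. Let $I=L(c)\cup R(c)$.

A vertex outside $I$ precedes all of $I$, follows all of $I$, or is parallel with
all of $I$. In the last case it is separated from $u$ by a fork that encloses
$c$ and so has smaller level. Since $c$ is critical, every access to $x$ outside
$I$ precedes or follows all of $I$.

Let $v$ be the access to $x$ in $R(c)$ whose look is first in $\tau$. In $\tau$, no
vertex of $I$ stamps $x$ before this look, so $\src_\tau(v)\notin I$. In $\sigma$,
the stamp of $u$ comes before the look of $v$, and no operation on $x$ from
outside $I$ lies between them. So $\src_\sigma(v)\in I$.
\end{proof}

Comparing values alone would not suffice. Suppose that the left child changes
$x$ from $0$ to $1$ and back, while the right child reads $x$. The read returns
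$0$ in both serial orders, although another schedule makes it return $1$. Its
two sources, however, are different.

\subsection{Algorithm}

Fix a prime $p$ with $2^{4\omega}<p<2^{4\omega+1}$. It depends only on the
machine, and arithmetic in $\Fp$ takes constant time. Fix also $1\le b\le\omega$.
ReFi draws seven independent uniform \defn{keys}
$a_0,a_1,a_2,a_3,\alpha,\beta,z\in\Fp$ and uses them in every run.

To each fork-path we assign a polynomial. The empty path has $\pi=1$, and
\[
\pi_{\varphi\pL}(A)=A\,\pi_\varphi(A),\qquad
\pi_{\varphi\pR}(A)=A\,\pi_\varphi(A)+1 .
\]
The coefficients spell out the path after a leading $1$. Distinct paths
therefore have distinct polynomials, of degree at most $F$. The \defn{tag} of a
label is
\[
\tg(\varphi,d)=\bigl((a_1\pi_\varphi(a_0)+a_2d+a_3)\bmod p\bigr)\bmod 2^b,
\]
and $\tg(\bot)=0$. The \defn{record} of an access is its event followed by the tag
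$t$ of its source. The \defn{fingerprint} of a set $\mathcal R$ of records is
\[
\Phi(\mathcal R)=\prod_{(\varphi,d,k,x,y,t)\in\mathcal R}
\bigl(z-\pi_\varphi(\alpha)-\beta d-\beta^2k-\beta^3x-\beta^4y-\beta^5t\bigr).
\]

Figure~\ref{fig:refi} shows how to compute the fingerprint of all records of a
run. ReFi runs the program in English order and then in Hebrew order, and it
reports a race if the two fingerprints differ.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
$\Shadow$ is an array of $V$ fields of $b$ bits, zero at the start of each run.\\
Each task holds $(d,g,h,\Phi)$, where $g=\pi_\varphi(a_0)$ and
$h=\pi_\varphi(\alpha)$.\\
The root starts with $(0,1,1,1)$. Its final $\Phi$ is the fingerprint of the run.

\medskip
\begin{tabular}{@{}ll@{}}
\textbf{local step} & $d\gets d+1$\\[3pt]
\textbf{access} $(k,x,y)$ & $t\gets\Shadow[x]$\\
 & $\Phi\gets\Phi\cdot(z-h-\beta d-\beta^2k-\beta^3x-\beta^4y-\beta^5t)$\\
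 & if it is a write, $\Shadow[x]\gets((a_1g+a_2d+a_3)\bmod p)\bmod 2^b$\\
 & $d\gets d+1$\\[3pt]
\textbf{fork} & the left child starts with $(d+1,\ a_0g,\ \alpha h,\ 1)$\\
 & the right child starts with $(d+1,\ a_0g+1,\ \alpha h+1,\ 1)$\\[3pt]
\textbf{resume} & $d\gets1+\max(d_{\rm left},d_{\rm right})$; \quad
 $\Phi\gets\Phi\cdot\Phi_{\rm left}\cdot\Phi_{\rm right}$
\end{tabular}
\end{minipage}}
\caption{The instrumentation for one run of ReFi.}
\label{fig:refi}
\end{figure}

Let $\eta=W(F+5)/p$. Then $\eta<2^{1-2\omega}$, and so
$(2\omega+2)\eta\le2^{-\omega}$.

\begin{lemma}
\label{lem:hash}
(1) Two fixed distinct sources have equal tags with probability at most
$2^{-b}+\eta$ over $a_0,\dots,a_3$.
(2) Two fixed distinct sets of at most $W$ records have equal fingerprints with
probability at most $\eta$ over $\alpha,\beta,z$.
\end{lemma}
\begin{proof}
For (1), two distinct labels give distinct pairs $(\pi_\varphi(a_0),d)$, except
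with probability at most $F/p$. When the pairs are distinct, the two values of
$a_1\pi_\varphi(a_0)+a_2d+a_3$ are independent and uniform in $\Fp$. A uniform
element has any given residue modulo $2^b$ with probability at most
$2^{-b}+1/p$. This last fact also covers the case that one source is $\bot$.

For (2), regard the fingerprints as polynomials in $\alpha,\beta,z$. Distinct
records give distinct factors, each monic and linear in $z$. By unique
factorization the two polynomials differ. Their total degree is at most
$W(F+5)$, so the Schwartz--Zippel lemma gives the bound.
\end{proof}

We state correctness in a form that also covers the parallel versions. Consider
a collection of runs, each consisting of an execution and a shadow order. Call
the collection \defn{exhaustive} if either two of its executions have different
events, or all have the same events and every fork is reversed by some two of the
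shadow orders. Any two executions form an exhaustive collection when the first
is given its English order and the second its Hebrew order.

\begin{theorem}[ReFi Correctness]
\label{thm:correct}
Consider an exhaustive collection of runs, chosen independently of the keys. If
the program is race-free, all fingerprints are equal. If it is racy, they are all
equal with probability at most $2^{-b}+2\eta\le2^{-b}+2^{-\omega}$.
\end{theorem}
\begin{proof}
If the program is race-free, all runs have the same events by
Lemma~\ref{lem:determinacy} and the same sources by Lemma~\ref{lem:quiet}. They
therefore have the same records.

Suppose that it is racy. If two runs have different events, their sets of
records differ for every choice of tags. Otherwise all runs have the same dag by
Lemma~\ref{lem:agree}. This dag has a race, and hence a critical fork, which two
of the runs reverse. By Lemma~\ref{lem:reverse}, some access has different
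sources in those two runs. The runs and the access do not depend on the keys. By
Lemma~\ref{lem:hash}(1), the two sets of records differ except with probability
$2^{-b}+\eta$. In both cases the records are independent of $\alpha,\beta,z$, so
Lemma~\ref{lem:hash}(2) completes the proof.
\end{proof}

\subsection{Cost Analysis}

\begin{theorem}[ReFi Time and Space]
\label{thm:cost}
Serial ReFi makes two runs and takes $O(1)$ worst-case time per instruction. It
uses $bV$ bits of shadow memory and $O(F+1)$ further words.
\end{theorem}
\begin{proof}
Each case of Figure~\ref{fig:refi} performs $O(1)$ field operations and touches
at most one shadow field. Each task holds $O(1)$ words. A depth-first execution
keeps at most two tasks per level.
\end{proof}

\subsection{Locating a Race}

Once a race has changed a value, the two runs may disagree at many locations that
have no race. An arbitrary disagreement is therefore of little use. A
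disagreement of minimum depth, however, always points to a race.

\begin{lemma}
\label{lem:first}
Suppose that two runs have the same records at all depths less than $d$, but
different records at depth $d$ and location $x$. Then one of the two executions
has a race on $x$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:agree}, the executions have the same vertices, edges,
locations, and written values up to depth $d$. So some access $v$ to $x$ at depth
$d$ occurs in both, and it has different sources or reads different values. If
neither execution had a race on $x$, Lemma~\ref{lem:quiet} would determine the
source and the value from the vertices that precede $v$. These are the same in
both executions.
\end{proof}

\begin{theorem}[Locating a Race]
\label{thm:locate}
Let $2\le B\le V$. On a racy program, with probability at least
$1-2^{-b}-2^{-\omega}$, ReFi can output two instructions that race in the English
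or the Hebrew execution. It never outputs a pair that does not race. It uses at
most $2\lceil\log_B(SV)\rceil+4$ runs of $O(W+B)$ time each, with $bV$ bits and
$O(F+B)$ words of space.
\end{theorem}
\begin{proof}
Give a record of depth $d$ and location $x$ the \emph{rank} $dV+x$. The first two
runs reveal the maximum depth, and hence an interval $[0,B^j)$ containing all
ranks, with $j\le\lceil\log_B(SV)\rceil\le2\omega$. If their fingerprints differ,
repeat the following step $j$ times. Split the current interval into $B$ equal
parts, repeat both runs with the same keys while keeping one fingerprint per
part, and move to the first part whose fingerprints differ.

By the proof of Theorem~\ref{thm:correct}, the two sets of records differ except
with probability $2^{-b}+\eta$. Fix the tags, and let $dV+x$ be the least rank at
which the sets differ. Parts that lie wholly below this rank have equal
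fingerprints. The search therefore reaches this rank unless the fingerprints
collide on one of the $j+1$ intervals that contain it. The total failure
probability is at most $2^{-b}+(2\omega+2)\eta$.

By Lemma~\ref{lem:first}, one of the executions has a race on $x$. Repeat both
once more. Each task now remembers one read and one write of $x$, if there are
any, made by itself or by a descendant that has been joined. When a parent
resumes, we check whether one child holds a write and the other holds an access.
Any such pair is a race, and a pair is found at every fork that separates a race
on $x$.
\end{proof}

If $S\le V^{O(1)}$, then taking $B=\lceil\sqrt V\rceil$ locates a race in $O(1)$
runs with $O(F+\sqrt V)$ words in addition to the shadow memory.

\section{Integration with Parallel Scheduling}
\label{sec:sched}

Theorem~\ref{thm:correct} leaves two ways to recover parallelism. Different runs
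can reverse different forks, and the shadow order can differ from the order of
execution.

\paragraph{Reversing a few levels at a time.}
The first version needs no change to the scheduler and no read-modify-write
instructions. It assumes that shadow fields can be written independently of one
another, as bytes can.

\begin{theorem}[ReFi with an Unmodified Scheduler]
\label{thm:any}
For $1\le k\le F$, the guarantee of Theorem~\ref{thm:correct} can be achieved with
$2\lceil F/k\rceil$ runs, under any scheduler whose choices are independent of
the keys. Each run is a fork-join computation with $O(W)$ work and $O(2^kS)$
span. It uses $bV$ shadow bits and $O(1)$ words per task.
\end{theorem}
\begin{proof}
Divide the levels $0,\dots,F-1$ into $\lceil F/k\rceil$ groups of at most $k$. For
each group make two runs with the instrumentation of Figure~\ref{fig:refi}. In
the first, every fork whose level is in the group completes its left child before
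starting its right child. In the second, it does the opposite. All other forks
remain parallel. The order in which looks and stamps occur is a shadow order, and
the collection is exhaustive.

Serializing a fork replaces the maximum of two spans by their sum, which is at
most twice as large. At most $k$ serialized forks are nested in one another. By
induction on the dag, the span grows by a factor of at most $2^k$.
\end{proof}

If $F=O(\log W)$, this gives $O(1/\varepsilon)$ runs of span
$O(W^\varepsilon S)$ for any constant $\varepsilon>0$.

\paragraph{Buffering early accesses.}
The second version returns to two runs and allows any nesting depth. It postpones
looks and stamps until they can be performed in the serial order. To keep the
number of postponed operations small, we use the parallel depth-first schedule of
Blelloch, Gibbons, and Matias~\cite{BGM99}. The machine is a priority CRCW PRAM
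with $P\ge2$ processors.

Let $\sigma$ be the English order in the first run and the Hebrew order in the
second. Let $q=P\lceil\log P\rceil$. A vertex is \defn{ready} if it is unexecuted
and all vertices preceding it have been executed. Each \defn{round} executes the
$q$ ready vertices that are first in $\sigma$, or all ready vertices if there are
fewer.

We keep a linked list of $O(1)$-word \defn{cells}, each representing a vertex. A
cell is \emph{pending} until its vertex is executed, and \emph{done} afterwards.
A pending cell holds the task's registers, its values $(d,g,h)$, and a pointer to
the cell of the enclosing join vertex. A done cell of an access holds
$(d,g,h,k,x,y)$. The list initially contains the first vertex. Executing a vertex
inserts pending cells directly after its own cell, as follows.
\begin{itemize}
\item A local step or an access inserts a cell for the next vertex of its task.
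\item A fork inserts cells for the first vertices of its two children, in the
order $\sigma$, and then a cell for its join vertex.
\item An end inserts nothing. It deposits its registers and depth in the cell of
its join vertex.
\end{itemize}
The list is always sorted by $\sigma$. Call the part that starts at the first
pending cell the \defn{backlog}. The next lemma is essentially the bound on
premature vertices from~\cite{BGM99}.

\begin{lemma}
\label{lem:backlog}
Between rounds, the backlog has $O(qS)$ cells.
\end{lemma}
\begin{proof}
Consider the dag that the run eventually produces. Let $u$ be the first
unexecuted vertex in $\sigma$, and let $C$ be the prefix of $\sigma$ that ends with
$u$. The set $C$ is closed under predecessors. Any round that has executed a
vertex outside $C$ also executed every ready vertex of $C$. It therefore shortened
the longest path of unexecuted vertices in $C$. There have been at most $S$ such
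rounds, so at most $qS$ done cells follow $u$. Their vertices created at most
$3qS$ pending cells. Every other pending cell was created by a vertex before $u$.
It is either the cell of $u$, or one of at most two cells created by one of the
at most $F\le S$ forks that enclose $u$.
\end{proof}

\begin{theorem}[Parallel ReFi]
\label{thm:parallel}
Fix $0<\varepsilon\le1$ and suppose that $W\ge P^{1+\varepsilon}$. On a priority
CRCW PRAM with $P\ge2$ processors, the guarantee of Theorem~\ref{thm:correct} can
be achieved with two runs in $O(W/P+S\log P)$ expected time. The space is $bV$
bits plus $O(P^{1+\varepsilon}+PS\log P)$ words. Both bounds include the
scheduler.
\end{theorem}
\begin{proof}
\emph{Rounds.} Keep the ready vertices on a stack sorted by $\sigma$. A round pops
up to $q$ of them and executes them $P$ at a time, with reads before writes.
These vertices are pairwise parallel, so the result is a valid interleaving. The
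round then replaces each popped vertex by the vertices that it made ready. If
both children of a fork end in the same round, the join vertex is credited to the
one that is later in $\sigma$. No other popped or ready vertex lies between a
popped vertex and its replacements, so the stack stays sorted.

With prefix sums for allocating cells and stack entries, a round takes
$O(\log P)$ time. Each round executes either $q$ vertices or all ready vertices.
There are therefore at most $W/q+S$ rounds, and they take $O(W/P+S\log P)$ time.

\emph{Flushes.} A flush performs the looks and stamps of all cells before the
backlog and then discards those cells. Suppose that the list has
$n\ge P^{1+\varepsilon}$ cells, padding it if necessary. Then
$n/P\ge n^{\varepsilon/(1+\varepsilon)}$, so $\log n=O(n/P)$. We implement the
flush in $O(n/P)$ expected time.

First rank the list in $O(n/P+\log n)$ time~\cite{AM91}, and copy it to an array.
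Next, group the accesses before the backlog by location, keeping their order
within each group. To do so, map the locations to $[n^3]$ with a fresh universal
hash function, and apply a stable radix sort with radix $\lceil n/P\rceil$. In
each pass, every processor counts the digits in one contiguous chunk, and a
prefix sum over the $O(n)$ counters gives the output positions. There are
$O(1/\varepsilon)$ passes of $O(n/P)$ time each. If two adjacent entries have the
same hash value but different locations, start the grouping again. This happens
with probability $O(1/n)$.

A segmented scan now gives each access the tag of the last earlier write in its
group. An access with no such write takes its tag from \Shadow. Multiply the
factors of all these accesses into the fingerprint. Then store the tag of the
last write of each group in \Shadow. Updates that fall in the same word are first
combined, using the same grouping method. Finally, compact the backlog and update
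the pointers into it.

We flush at the end of the run, and after every round that leaves the list with
at least $\max(P^{1+\varepsilon},2n')$ cells, where $n'$ is its length after the
previous flush. At every flush but the last, at least half of the cells are new.
At most $W$ cells are ever created, so all flushes take
$O(W/P+P^\varepsilon)=O(W/P)$ expected time. By Lemma~\ref{lem:backlog}, the list
never has more than $O(P^{1+\varepsilon}+qS)$ cells.

\emph{Correctness.} The two executions do not depend on the keys. Their shadow
orders are exactly the English order of the first dag and the Hebrew order of the
second. The pair is therefore exhaustive.
\end{proof}

For example, suppose that $S$ and $\omega$ are polylogarithmic in $V$ and that
$P\le\sqrt V$. With $\varepsilon=1/2$, the detector and the scheduler together
use $(b+o(1))V$ bits.

\section{Lower Bounds}
\label{sec:lower}

A \defn{black-box detector} learns about the program only by running it. It
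controls the schedule. It repeatedly names a runnable task, whose next instruction
is then executed, and it is told the label and type of that instruction and any
location and value involved. It makes $r$ runs and then answers ``racy'' or
``race-free''. We assume that every run is completed, since the detector is free
to ignore what it sees.

The detector has unlimited computing power and free access to a read-only random
string $\rho$, but it retains only $M$ bits from one instruction to the next. It
may also inspect the current tree of tasks and the shared memory for free. In our
hard programs, the shared memory is always zero. We require the answer to be
wrong with probability at most $1/10$ on each program under consideration. Serial
ReFi with $b=4$ is such a detector, with $r=2$ and $M=4V+O(F\omega)$.

A \defn{configuration} consists of the detector's memory and the current tree of
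tasks, including ended children whose parent has not yet resumed. For each task
it gives the current depth and the number of instructions executed. If the tree
has $m$ tasks and $W\le V^{O(1)}$, a configuration takes $M+O(m\log V)$ bits.
Throughout this section, $r$ is a constant and $V$ is sufficiently large.

\subsection{Any Number of Runs}

Because the detector can interleave tasks, a direct reduction from set
disjointness fails: two sorted sequences of accesses can be merged in little
space. We prevent this by arranging blocks in opposite orders, as is done in
lower bounds for multiple streams~\cite{Sch09}.

\begin{theorem}[Linear Space]
\label{thm:lb-any}
For every constant $r$, a black-box detector with $r$ runs needs $M=\Omega(V)$,
even for programs with one fork and $O(V)$ work.
\end{theorem}
\begin{proof}
Let $k=10r$ and $m=\lfloor V/k\rfloor$. By the disjointness lower
bound~\cite{KS92,Raz92} and the minimax principle, there is a distribution $\nu$
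on pairs of subsets of $[m]$ under which deciding disjointness with error $1/3$
takes $\Omega(m)$ bits of communication. Let $\nu_0$ be $\nu$ conditioned on
disjointness.

Given pairs $(A_j,B_j)$ for $j\in[k]$, define a program on $k$ blocks of $m$
locations. The left child visits blocks $1,\dots,k$. In block $j$ it takes $m$
steps. The $i$-th step writes the $i$-th location of the block if $i\in A_j$, and
is local otherwise. The right child does the same with the sets $B_j$, in the
order $k,\dots,1$. The program is racy exactly when some pair intersects. Call a
block \emph{shared} in a run if, at some moment, the next instructions of both
children belong to it. Since the children move in opposite directions, each run
has at most one shared block.

Alice and Bob place their input in a public uniformly random block $w$. They fill
the other blocks with public independent samples of $\nu_0$, and they simulate the
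detector. Alice holds the configuration while the left child is in block $w$, and
Bob holds it while the right child is. If $w$ becomes shared, they stop and answer
``intersecting''. They exchange at most $2r$ configurations.

Stopping is correct on intersecting inputs. On inputs from $\nu_0$, the program is
independent of $w$, so they stop with probability at most $r/k=1/10$. The error
under $\nu$ is at most $1/5$. Hence $2r(M+O(\log V))=\Omega(m)$.
\end{proof}

\subsection{One Run}

\begin{theorem}[One Run]
\label{thm:lb-one}
Let $2\le F\le\sqrt V$. A black-box detector with one run needs
$M=\Omega(V\log F)$ for programs with nesting depth at most $F$ and $O(V)$ work.
\end{theorem}
\begin{proof}
Let $f=2^h$ be the largest power of two not exceeding $F$. A program is specified
by a map $\lambda$ from locations to $\{0,\dots,f-1\}$, directions
$s_0,\dots,s_{f-1}\in\{\pL,\pR\}$, and a \emph{probe} $(x,t)$. The root is task
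$0$. For $i<f$, task $i$ forks, and both of its children read the locations of
$\lambda^{-1}(i)$ in increasing order. Then the child on side $s_i$ continues as
task $i+1$, and the other child, \emph{leaf} $i$, ends. Task $f$ takes a local step
and ends. When task $i<f$ resumes, it takes one more step and ends. That step is a
write to $x$ if $i=t$, and is local otherwise. The reads parallel with the write
are exactly those of leaves $0,\dots,t-1$. So the program is racy if and only if
$\lambda(x)<t$.

Choose $\lambda$ and the directions uniformly. The \emph{turning point} is the
moment just after the local step of task $f$. Nothing before it depends on the
probe. Call $i$ \emph{spent} if leaf $i$ is the first child of task $i$ to execute
the instruction that follows its reads. In that case leaf $i$ has ended by the
turning point. Until one of the two children executes this instruction, nothing
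that the detector sees depends on $s_i,\dots,s_{f-1}$. Given $\lambda$, $\rho$, and
$s_0,\dots,s_{i-1}$, the index $i$ is therefore spent with probability exactly
$1/2$. Hence the set $\Gamma$ of spent indices is uniform and independent of
$(\lambda,\rho)$.

Let $Y_0$ consist of $\rho$, $\Gamma$, and the sets $\lambda^{-1}(i)$ for
$i\notin\Gamma$. Given $Y_0$, the remaining values of $\lambda$ are independent and
uniform in $\Gamma$. By the convexity of $u\log u$,
\[
H(\lambda\mid Y_0)=V\cdot\mathbb E\Bigl[\tfrac{|\Gamma|}{f}\log|\Gamma|\Bigr]
\ge \tfrac12V(h-1).
\]
Let $Y$ consist of $Y_0$, the directions, and the configuration at the turning
point. Then
\[
H(\lambda\mid Y)\ge\tfrac12V(h-1)-M-O(f\log V).
\]

All reads that remain at the turning point belong to leaves that are not spent.
So $Y$ determines the detector's answer for every probe. Fix $x$ and one bit
position of $\lambda(x)$. Let $t$ consist of the more significant bits of
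$\lambda(x)$, followed by a one and then zeros. The chosen bit is $0$ exactly when
the program with probe $(x,t)$ is racy. This program is determined by $\lambda$ and
the directions, so it is independent of $\rho$. Thus $Y$ and the more significant
bits predict the chosen bit with error at most $1/10$. By Fano's inequality, the
conditional entropy of the bit is less than $0.47$. Summing over all bits and
locations gives $H(\lambda\mid Y)\le0.47\,Vh$, and so
\[
M\ge(0.03h-0.5)V-O(\sqrt V\log V).
\]
This proves the theorem when $F$ exceeds a constant. Theorem~\ref{thm:lb-any}
covers smaller $F$.
\end{proof}

For $F=\lfloor\sqrt V\rfloor$ and $\omega=O(\log V)$, one run thus requires
$\Omega(V\log V)$ bits, while two runs need only $(4+o(1))V$.

\subsection{Parallel Runs}

Define the \defn{duration} of a run as the least number of consecutive groups of
pairwise parallel instructions into which its execution can be cut. A synchronous
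machine that takes $T$ steps produces a run of duration at most $T$, however many
processors it has.

We use a theorem of Jain and Nayak on the \emph{augmented index} problem. Alice
holds $X\in\{0,1\}^n$, with $n$ even. Bob holds $J\in[n]$, the bits
$X_1,\dots,X_{J-1}$, and a bit $E$. They must decide whether $X_J=E$. Let $\mu$ be
the uniform distribution on $(X,J,E)$, and let $\mu_0$ be $\mu$ conditioned on
$X_J=E$.

\begin{lemma}[{\cite[Theorem~2.6]{JN14}}]
\label{lem:jn}
Consider a protocol for augmented index with transcript $\Pi$, public coins $R$,
and possibly private coins. If its error under $\mu$ is at most $\delta<1/4$, then
under $\mu_0$,
\[
\sqrt{\frac{I(X:\Pi\mid X_1\cdots X_J,R)}{n}}+\sqrt{2\,I(J:\Pi\mid X,R)}
\ \ge\ \frac{1-4\delta}{4\sqrt{\ln2}}-\sqrt{\frac{H_2(2\delta)}{n}},
\]
where $H_2$ is the binary entropy function.
\end{lemma}

\begin{theorem}[Parallel Runs]
\label{thm:lb-par}
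Let $r$ be a constant, and let $P\ge2$ and $\gamma\ge1$ be integers with
$P\gamma\le\sqrt V$. Consider a black-box detector whose $r$ runs have expected
total duration at most $W/P+\gamma S$ on every race-free program of work $W$ and
span $S$. It needs $M=\Omega(V\log P)$, even for programs with nesting depth at
most $\sqrt V$ and work $V^{O(1)}$.
\end{theorem}

The hard programs fork off many long tasks. A fast detector can rarely wait for
one of these to finish before it continues, so it sees the relevant accesses in
the same order in every run. The programs are also so long that the detector
carries almost no information about a typical part from one run to the next.

\begin{proof}
By Theorem~\ref{thm:lb-any} we may assume that $P\ge120$. Let $\ell=2^h$ be the
largest power of two not exceeding $P/60$, and set
\[
K=60\gamma,\qquad s=KV,\qquad m=2\lfloor V/8\rfloor,\qquad n=mh,\qquad N=nK.
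\]
Then $K\ell\le\sqrt V$ and $n=\Omega(V\log P)$.

\emph{The programs.} A program consists of $n$ \emph{phases} in series, and each
phase consists of $K$ \emph{windows}. Window $w\in[N]$ encodes an instance
$Z_w=(X,J,E)$ of augmented index. Read $X$ as $m$ numbers
$\xi_1,\dots,\xi_m\in\{0,\dots,\ell-1\}$, each written with its most significant
bit first. The window will \emph{probe} one location. It uses the first $2m$
locations that no earlier window of its phase probes, which we name
$y_1,y_1',\dots,y_m,y_m'$.

A \emph{spine} passes through the windows of the phase in order. Each window has
stages $t=0,\dots,\ell-1$. In stage $t$ the spine forks. The left child is
\emph{leaf} $t$ of the window. The right child continues the spine, and it writes
every $y_i$ with $\xi_i=t$ and every $y_i'$ with $\ell-1-\xi_i=t$. A leaf takes $s$
local steps, then one \emph{final step}, and then ends. After the last window, all
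tasks other than the root end as soon as they can, and the root starts the next
phase.

All final steps of a window are local except one, the probe. Let $\xi_i$ be the
number that contains bit $J$. Let $\theta$ consist of the bits of $\xi_i$ before
bit $J$, followed by a one and then zeros. Thus $1\le\theta\le\ell-1$, and $X_J=1$
if and only if $\xi_i\ge\theta$. If $E=0$, leaf $\theta$ reads $y_i$. If $E=1$, leaf
$\ell-\theta$ reads $y_i'$. Given the earlier windows, the probe depends only on
Bob's part of $Z_w$.

All writes lie on the spine and are totally ordered. Leaf $t$ is parallel with the
writes of its own window from stage $t$ onwards. It is also parallel with the
later windows of the phase, but they avoid the probed location. So for $E=0$ the
probe races exactly when $\xi_i\ge\theta$, and for $E=1$ exactly when
$\xi_i<\theta$. The program is therefore racy if and only if $X_J\ne E$ in some
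window.

\emph{Few windows are broken.} In one phase, the stages contain
$K(\ell+2m)\le s$ spine instructions. A phase therefore has work at most
$3K\ell s$ and span at most $3s$. The \emph{period} of a window in a run lasts
from the first spine instruction of its stages to the last. Call the window
\emph{broken} if, in some run, the final step of one of its leaves is executed
during its period. That period then contains a path of $s+2$ vertices. Periods are
disjoint, so the total duration is at least $s$ times the number of broken
windows. On a race-free program, the expected fraction of broken windows is thus
at most
\[
\frac{3nK\ell s/P+3n\gamma s}{sN}=\frac{3\ell}{P}+\frac{3\gamma}{K}\le\frac1{10}.
\]

\emph{The protocol.} The public coins $R$ consist of $\rho$, a uniform
$w\in[N]$, and independent samples $Z_1,\dots,Z_{w-1}$ of $\mu_0$. The players'
input is $Z_w$. Bob privately draws $Z_{w+1},\dots,Z_N$ from $\mu_0$.

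In each run, Alice simulates the detector until the period of $w$ is over, and
sends the configuration to Bob. If the detector asks for the final step of a leaf
of $w$ before then, she stops the protocol and announces $X_J\ne E$. She knows all
other instructions that can occur in her part. Bob knows all instructions that
remain after the period. He completes the run and returns the detector's memory.
After $r$ runs, they give the detector's answer. The transcript has
$O(r(M+\sqrt V\log V))$ bits.

If $X_J\ne E$, stopping is correct, so the error is at most $1/10$. Under $\mu_0$,
the program is race-free and independent of $w$. Alice then stops with probability
at most $1/10$, and the error is at most $1/5$. The error under $\mu$ is therefore
at most $0.15$.

\emph{Bob reveals little.} Let all $Z_i$ be independent samples of $\mu_0$. Let
$\Sigma$ be the list of the detector's $r$ memory states at the ends of its runs,
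when it is not stopped. This list is a function of $Z_1,\dots,Z_N$ and $\rho$, and
it has $rM$ bits. The transcript is a function of $\Sigma$, $X$, and $R$. By the
chain rule,
\[
I(J:\Pi\mid X,R)\le\frac1N\sum_{w=1}^N I(Z_w:\Sigma\mid Z_1,\dots,Z_{w-1},\rho)
\le\frac{rM}{N}\le\frac{rM}{n}.
\]
The other information term in Lemma~\ref{lem:jn} is at most the length of the
transcript. The left side of that lemma is thus
$O\bigl(\sqrt{r(M+\sqrt V\log V)/n}\,\bigr)$. For $\delta=0.15$ and large $V$, the
right side is at least $0.1$. Hence $M=\Omega(n)=\Omega(V\log P)$.
\end{proof}

For $\omega=O(\log V)$, serial ReFi checks these same programs with $(4+o(1))V$
bits. Parallel speedup by itself therefore raises the space complexity of race
detection. Moreover, the two runs of Theorem~\ref{thm:parallel} have total
duration at most $2W/q+2S$. So the term $PS\log P$ in that theorem cannot be
replaced by a polynomial in $P$ and $F$ alone. We do not claim that its linear
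dependence on $S$ is optimal.

\section{Related Work}
\label{sec:related}

Nudler and Rudolph~\cite{NR86} observed that two vertices of a fork-join dag are
parallel exactly when the English and Hebrew orders disagree on them, and used
this to label tasks. Mellor-Crummey~\cite{MC91} showed that a constant number of
labels per location suffices. Later detectors reduced the cost of comparing
accessors, both serially~\cite{FL97,BFGL04} and in
parallel~\cite{BFGL04,RZSVY12,UAFL16}, with $O(1)$ words per location. Utterback
et al.~\cite{UAFL16} obtain $O(W/P+S)$ expected time, which is better than
Theorem~\ref{thm:parallel} in the span term. DePa~\cite{WWA22} supplies the labels
that we use. Its depth coordinate also drives the search in
Theorem~\ref{thm:locate}.

Shadow memory can be compressed when accesses form long intervals~\cite{Xu22},
though not in the worst case. The LRPD test~\cite{RP95} uses a few marks per array
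element to check a single parallel loop. This is consistent with
Theorem~\ref{thm:lb-one}, whose hard programs rely on deep nesting.

The work closest to ReFi in spirit is Frost, by Veeraraghavan et
al.~\cite{VCFN11}. Frost runs replicas of a threaded program under complementary
schedules and compares their outcomes. InstantCheck~\cite{NMT10} compares hashes
of memory states across runs. Both detect a race through its effect on the state
or output, so they need not notice one that leaves the compared runs unchanged,
such as the example after Lemma~\ref{lem:reverse}. Chistikov, Majumdar, and
Niksic~\cite{CMN16} use two opposite depth-first schedules to cover both orders of
every pair of events in testing. The idea of running opposite schedules is thus
not ours. What ReFi adds is the random tag, which yields a guarantee for every
racy program at $O(1)$ bits per location, along with the search by depth and the
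parallel versions.

\paragraph{Pedigrees and fingerprints.}
Hashing schedule-independent names to obtain repeatable random values is due to
Leiserson, Schardl, and Sukha~\cite{LSS12}. Our product fingerprint is the standard
test for equality of multisets~\cite{Lip90}. Blum et al.~\cite{BEGKN94} check an
untrusted memory by fingerprinting reads and writes, with a timestamp stored at
each location.

\paragraph{Streaming lower bounds.}
Linear space bounds are known for predicting races from a given trace with
locks~\cite{KMV17,MPV21}. In our model the detector also chooses the schedule.
Magniez, Mathieu, and Nayak~\cite{MMN14} showed that a reversed second pass greatly
reduces the space needed to recognize well-parenthesized strings. The information
tradeoff for augmented index was developed to show that forward passes do not have
this effect~\cite{JN14,CCKM13}. The direct-sum step in Theorem~\ref{thm:lb-par}
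follows those papers. In our setting, it is the time bound that forces the passes
to go forward.

\section{Conclusion}
\label{sec:conc}

We have presented ReFi, which checks a fork-join program for races by testing two
runs for equality. It has constant overhead and needs no order maintenance. Its
$O(1)$ bits per location are optimal for black-box detectors with constant error
and a constant number of runs. Such detectors cannot reach this bound in general
with a single run, nor with parallel speedup on programs of unrestricted span.

Two questions remain open. We do not know whether $O(1)$ bits per location and
$O(1)$ runs allow a miss probability that tends to zero. We also do not know
whether the $\Omega(\log P)$ bound can be matched with constant overhead for all
spans and nesting depths.

\end{document}
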